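# BLOCK GLOBAL OPTIMALITY CONDITIONS FOR SMOOTH MINIMIZATION PROBLEMS WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the coordinatewise necessary condition of Jeyakumar, Srisatkunarajah and Huy by testing blocks of coordinates, and we find the exact threshold at which the stronger condition becomes sufficient. Each family of blocks, together with bounds on the mixed second derivatives, determines a number $\rho$ through an eigenvalue formula. The block condition characterizes global optimality whenever a separation constant $\sigma$ of the problem exceeds $\rho$. If $\rho>0$, it can fail at $\sigma=\rho$. When the derivative bounds have bounded row sums, blocks of size independent of the dimension suffice at every positive separation if and only if the bounds satisfy a non-expansion property. We also extend the known sufficient condition to blocks, and give a finite form of the necessary one. For problems of fixed treewidth with known, sufficiently small separation bounds, the finite form uses a number of evaluations whose order is optimal among deterministic tests.

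**Keywords.** Global optimization, optimality conditions, mixed variables, box constraints, block coordinate optimality, evaluation complexity.

**Mathematics Subject Classification.** 90C26, 90C46, 90C60.

## 1. INTRODUCTION

The subject of this paper is the mixed-variable problem

$$(MP)\qquad \min f(x)\quad\text{s.t.}\quad x_i\in[u_i,v_i],\ i\in I,\qquad x_i\in\{u_i,v_i\},\ i\in J.$$

Here $I$ and $J$ partition $V=\{1,\dots,n\}$, $u_i<v_i$, and $f$ is of class $C^2$ near the box $\tilde D=\prod_i[u_i,v_i]$. Box-constrained and bivalent problems are the two extreme cases.

Building on work such as [3], Jeyakumar, Srisatkunarajah and Huy [14] obtained a necessary condition by moving one coordinate at a time, and a sufficient condition by separable quadratic underestimation. Related conditions for quadratic and polynomial problems appear in [13,24]. In general these necessary and sufficient conditions do not meet. For polynomials, characterizations follow from Positivstellensätze [18,22], but the certificates may be very large. Second-order branch and bound [10] handles smooth functions at a worst-case cost exponential in $n$. Bounded treewidth gives approximations of size polynomial in the inverse accuracy [5]. Exact quadratic minimization over a box, however, is polynomial on forests and already strongly NP-hard at treewidth two [9].

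We replace single coordinates by blocks and prove the following.

* The block condition implies the necessary condition of [14]. It is necessary **and** sufficient when $\sigma>\rho$, where $\sigma$ measures how far the non-optimal points admitted by [14] are from being optimal. The threshold is exact for every block family and all mixed derivative bounds with $\rho>0$ (Theorem 2.1). No convexity or uniqueness is assumed.
* Under bounded row sums, we characterize the interaction patterns for which the block size can be chosen independently of $n$ (Corollary 2.2).
* A block sufficient condition, which needs no knowledge of $\sigma$, contains that of [14] (Theorem 3.1).
* Given separation bounds and bounded ratios of curvature to separation, global optimality can be decided in nearly linear time for lattice and planar interactions (Theorem 4.1). For fixed treewidth, large $n$ and small separation bounds, we determine the deterministic evaluation complexity up to a constant factor (Theorem 4.2).

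The closest results on block optimality that we know are approximation guarantees. Those of [15,19] concern discrete graphical models, and [19] obtains tight ratios by linear programming. Those of [8] concern controlled perturbations of convex functions. Shifted decompositions are due to Baker [2], and they were combined with stability in [1] to find optimal independent sets. Our proofs also borrow Shapley's marginal vector argument [23], the edge-concave use of diagonal curvature bounds [12], and ideas on weighted graph partitions from [11,21].

Section 2 treats the necessary conditions and their threshold. Section 3 is devoted to sufficient conditions, and Section 4 to the cost of verification.

## 2. NECESSARY GLOBAL CONDITIONS AND THEIR EXACTNESS

We first fix notation. The feasible set of $(MP)$ is $D$, its optimal value is $f^*$, and its solution set is $X^*$. Unmarked norms are Euclidean. For $d\in\mathbb R^n$ and $B\subseteq V$, the vector $d_B$ agrees with $d$ on $B$ and vanishes elsewhere, and $|d|=(|d_i|)_i$.

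Let $c_i\in\mathbb R$, and let $M$ be a symmetric nonnegative matrix with zero diagonal, such that
$$\partial_{ii}f(z)\le c_i,\qquad |\partial_{ij}f(z)|\le M_{ij}\quad(i\ne j),\qquad z\in\tilde D.\tag{1}$$
Such bounds always exist. The *graph of $M$* joins $i$ and $j$ when $M_{ij}>0$.

For $\bar x\in D$, let $\tilde\chi_i$ be $-1$, $1$ or $\partial_if(\bar x)$ according as $\bar x_i=u_i$, $\bar x_i=v_i$ or $u_i<\bar x_i<v_i$. Put $\tilde c_i=\max\{0,-c_i\}$ for $i\in I$ and $\tilde c_i=-c_i$ for $i\in J$. The necessary condition of [14, Theorem 2.1] is
$$[NC]\qquad \tfrac12\tilde c_i(v_i-u_i)+\tilde\chi_i\,\partial_if(\bar x)\le0,\qquad i\in V.$$
It implies $\partial_if(\bar x)(x_i-\bar x_i)\ge0$ for $i\in I$ and $x\in D$. Let $Z$ be the set of points of $D\setminus X^*$ that satisfy [NC]. The *separation constants* of the problem are
$$\sigma=\inf_{z\in Z}\frac{2(f(z)-f^*)}{\operatorname{dist}(z,X^*)^2},\qquad \Delta=\inf_{z\in Z}\,(f(z)-f^*),$$
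with $\inf\emptyset=+\infty$.

**Blocks.** Let $\mathcal S$ be a family of nonempty subsets of $V$, called blocks, whose union is $V$. Write $D_S(\bar x)=\{y\in D: y_i=\bar x_i\text{ for } i\notin S\}$. The block condition is
$$[BC]\qquad f(y)\ge f(\bar x)\quad\text{for all } y\in D_S(\bar x),\ S\in\mathcal S.$$

A *piece* is a nonempty subset of a block. A *fractional partition* $\theta$ gives weights $\theta_B\ge0$ to the pieces so that $\sum_{B\ni i}\theta_B=1$ for each $i$. These form a nonempty polytope. Define
$$M^\theta_{ij}=M_{ij}\Big(1-\sum_{B\ni i,j}\theta_B\Big)\ge0,\qquad \rho=\min_\theta\lambda_{\max}(M^\theta).\tag{2}$$
Since $M^\theta$ is nonnegative, its largest eigenvalue is the maximum of $\sum_{i,j}M^\theta_{ij}\sqrt{\pi_i\pi_j}$ over probability vectors $\pi$. This expression is continuous, concave in $\pi$ and affine in $\theta$. The minimax theorem therefore gives
$$\rho=\max_{w\ge0,\ \|w\|=1}\ \min_\theta\ w^TM^\theta w.\tag{3}$$

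**A finite form.** Fix $\varepsilon,\delta>0$, and $c>0$ with $c\ge c_i$ for $i\in I$. Let $N$ be the least power of two exceeding all block sizes. Put
$$m=\lceil\sqrt{2c/\varepsilon}\,\rceil,\qquad h_j=N^j\sqrt{\delta/(n\varepsilon)},\qquad R=\max_i(v_i-u_i).$$
Let $K\ge0$ be the least integer with $h_{K+2}\ge R$. For $0\le j\le K$ define
$$\Gamma_j=\{ah_jt/m:\ a\in\{1,2,4,\dots,N^2\},\ t\in\mathbb Z,\ |t|\le m\}.$$
Let $G_i^j$ consist of $u_i$, $v_i$ and, if $i\in I$, the points of $\bar x_i+\Gamma_j$ in $[u_i,v_i]$. Let $T_S^j=\{y\in D_S(\bar x):y_i\in G_i^j\text{ for }i\in S\}$. The finite condition is
$$[FC]\qquad [NC]\text{ holds, and } f(y)\ge f(\bar x)\text{ for all } y\in T^j_S,\ S\in\mathcal S,\ 0\le j\le K.$$

**Theorem 2.1.** *For $(MP)$, assume (1) and let $\bar x\in D$.*

*(a) $\bar x\in X^*\Rightarrow[BC]\Rightarrow[FC]\Rightarrow[NC]$.*

*(b) For every $x\in D$,*
$$[BC]\ \Rightarrow\ f(x)\ge f(\bar x)-\tfrac\rho2\|x-\bar x\|^2,\tag{4}$$
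$$[FC]\ \Rightarrow\ f(x)\ge f(\bar x)-\tfrac{\rho+\varepsilon}2\|x-\bar x\|^2-\delta.\tag{5}$$

*(c) If $\sigma>\rho$, then $\bar x$ is a global minimizer if and only if [BC] holds. If $\sigma,\Delta>0$ and $(\rho+\varepsilon)/\sigma+\delta/\Delta<1$, then $\bar x$ is a global minimizer if and only if [FC] holds.*

*(d) For any $M,\mathcal S,I,J$ with $\rho>0$, there are bounds $u,v$ and a quadratic $f$, with mixed derivatives bounded by $M$, such that $\sigma=\rho$ and [BC] holds at a point that is not a global minimizer. For this problem the constant in (4) is attained.*

*Proof.* (a) It is enough to show that [BC] implies [NC]. Let $e_i$ be the $i$th unit vector. If $\bar x+te_i\in D$, then
$$0\le f(\bar x+te_i)-f(\bar x)\le t\,\partial_if(\bar x)+\tfrac12c_it^2.$$
If $u_i<\bar x_i<v_i$, this forces $\partial_if(\bar x)=0$ and $c_i\ge0$. Otherwise it gives $\tilde\chi_i\partial_if(\bar x)-\frac12c_i|t|\le0$ for $t\neq0$. Taking $|t|=v_i-u_i$, and also $t\to0$ when $i\in I$, yields [NC].

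(b) We proceed in two steps.

*Step 1: reduction to pieces.* Let $d=x-\bar x$. We claim that, for every fractional partition $\theta$,
$$f(x)-f(\bar x)\ge\sum_B\theta_B\big(f(\bar x+d_B)-f(\bar x)\big)-\tfrac12|d|^TM^\theta|d|.\tag{6}$$
For any $B\subseteq V$ put
$$\Phi(B)=f(\bar x+d_B)-f(\bar x)+\sum_{i<j,\ i,j\in B}M_{ij}|d_id_j|.$$
For distinct $i,j\notin B$, the difference $\Phi(B\cup\{i,j\})-\Phi(B\cup\{i\})-\Phi(B\cup\{j\})+\Phi(B)$ equals
$$d_id_j\int_0^1\!\!\int_0^1\partial_{ij}f(\bar x+d_B+sd_ie_i+td_je_j)\,ds\,dt+M_{ij}|d_id_j|\ \ge0.$$
Thus $\Phi(B\cup\{i\})-\Phi(B)$ is nondecreasing in the set $B\not\ni i$.

Let $a_i=\Phi(\{1,\dots,i\})-\Phi(\{1,\dots,i-1\})$. Adding the elements of $B$ in increasing order gives $\Phi(B)\le\sum_{i\in B}a_i$. Hence $\sum_B\theta_B\Phi(B)\le\sum_ia_i=\Phi(V)$, which is (6).

For a piece $B\subseteq S$, the point $\bar x+d_B$ lies in $D_S(\bar x)$. So (4) follows by choosing $\theta$ optimal in (2).

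*Step 2: reduction to finitely many points.* Assume [FC], and let $B\subseteq S$ be a piece. Choose the least $j\in\{0,\dots,K\}$ with $\|d_B\|_\infty\le h_{j+2}$.

For $i\in B\cap I$, take the least $a\in\{1,2,4,\dots,N^2\}$ with $|d_i|\le ah_j$. Then $ah_j\le\max\{h_j,2|d_i|\}$, and $x_i$ lies between two points of $G_i^j$ at most $ah_j/m$ apart. Let $Y_i$ be supported on these points with mean $x_i$, independently for different $i$. Then
$$\operatorname{Var}Y_i\le(d_i^2+h_j^2)/m^2.$$
Give the remaining coordinates of $Y$ the values they have in $\bar x+d_B$. Then $Y\in T_S^j$.

The function $f(z)-\frac c2\|z\|^2$ is concave in each $z_i$ with $i\in I$. By [FC] and Jensen's inequality, applied one coordinate at a time,
$$f(\bar x)\le\mathbb Ef(Y)\le f(\bar x+d_B)+\frac c2\sum_i\operatorname{Var}Y_i\le f(\bar x+d_B)+\frac\varepsilon4\big(\|d_B\|^2+|B|h_j^2\big).$$
If $j=0$, then $\varepsilon h_j^2=\delta/n$. If $j\ge1$, then $\|d_B\|>Nh_j$, so $|B|h_j^2\le\|d_B\|^2$. In both cases
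$$f(\bar x+d_B)-f(\bar x)\ge-\tfrac\varepsilon2\|d_B\|^2-|B|\delta/n.$$
Insert this in (6), with $\theta$ optimal. Since $\sum_B\theta_B\|d_B\|^2=\|d\|^2$ and $\sum_B\theta_B|B|=n$, we obtain (5).

(c) Necessity is part (a). Suppose that $\bar x\notin X^*$ satisfies [BC] or [FC]. Then $\bar x\in Z$. Put $E=f(\bar x)-f^*>0$, and let $x$ be a point of $X^*$ nearest to $\bar x$. We have $\frac\sigma2\|x-\bar x\|^2\le E$ and $\Delta\le E$. Now (4) gives $E\le(\rho/\sigma)E$, while (5) gives $E\le((\rho+\varepsilon)/\sigma+\delta/\Delta)E$. Each contradicts the corresponding hypothesis.

(d) Let $w$ attain the maximum in (3), let $W$ be its support, and put $\kappa(B)=\frac12w_B^TMw_B$. Since $\frac12w^TM^\theta w=\kappa(V)-\sum_B\theta_B\kappa(B)$, we have
$$\max_\theta\sum_B\theta_B\kappa(B)=\kappa(V)-\rho/2.$$
Linear programming duality provides $a\in\mathbb R^n$ with
$$\sum_{i\in B}a_i\ge\kappa(B)\ \text{ for all pieces }B,\qquad\sum_{i\in V}a_i=\kappa(V)-\rho/2.$$
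Singletons are pieces, so $a\ge0$. Take $u=0$, $v_i=w_i$ on $W$, and $v_i=1$ elsewhere. Define
$$g(x)=\sum_{i\in W}\frac{a_i}{w_i}x_i-\tfrac12x_W^TMx_W,\qquad f(x)=g(x)+\tfrac\rho2\|x_{V\setminus W}\|^2.$$

The function $g$ is affine in each variable. Its minimum over $D_S(0)$ is therefore attained at some $w_B$ with $B\subseteq S\cap W$, where $g(w_B)=\sum_{i\in B}a_i-\kappa(B)\ge0$. Hence $g$ and $f$ both satisfy [BC] at $0$.

Next, $f(w)=g(w)\le-\rho/2$, while (4) gives $g(x)=g(x_W)\ge-\frac\rho2\|x_W\|^2$. Thus $f(w)=-\rho/2$, so equality holds in (4) at $x=w$. Since $0\le x_W\le w$ for $x\in D$,
$$f(x)-f(w)\ge\tfrac\rho2\big(\|w\|^2-\|x_W\|^2+\|x_{V\setminus W}\|^2\big)\ge\tfrac\rho2\|x-w\|^2.$$
So $X^*=\{w\}$ and $\sigma\ge\rho$. The point $0\in Z$ shows that $\sigma=\rho$. □

**Example 2.1.** Let $M$ be the adjacency matrix of a cycle of length $n>k$, and let $\mathcal S$ consist of all sets of $k$ indices. Weight $1/k$ on each arc of $k$ vertices gives $\rho\le2/k$. On $[0,1]^n$, with indices modulo $n$, consider
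$$f(x)=(1-1/k)\sum_ix_i-\sum_ix_ix_{i+1}.$$
A nonempty set of $b\le k$ vertices spans at most $b-1\le(1-1/k)b$ edges, so [BC] holds at $0$. As $f(1,\dots,1)=-n/k$, (4) shows that $\rho=2/k$, whatever the value of $n$.

**Remark 2.1.** For quadratic $f$, singleton blocks and $c_i=\partial_{ii}f$, condition [BC] coincides with [NC]. The characterization for separable quadratics in [14, Corollary 2.4] is then the case $M=0$ of (4).

**Remark 2.2.** The constants $\sigma$ and $\Delta$ involve only the points of $Z$, and impose no growth near $X^*$ at other points. Both are positive for every polynomial $f$. Indeed, each point of $Z$ is critical for the restriction of $f$ to the affine hull of a face of $\tilde D$, and a polynomial has finitely many critical values [6, Chapter 9]. Thus $\Delta>0$ and $\sigma\ge2\Delta/\|v-u\|^2$.

For two common interaction patterns, $\rho$ is easy to estimate.

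**Corollary 2.1** (Lattice and Planar Interactions). *Let $t\ge1$ be an integer, and assume one of the following.*

*(i) The graph of $M$ is a subgraph of the nearest-neighbour lattice $\mathbb Z^q$, and the blocks are the nonempty intersections of $V$ with integer translates of $\{1,\dots,t\}^q$.*

*(ii) The graph is planar, a root is chosen in each component, and the blocks are the nonempty sets of vertices whose distance from their root lies in $[a,a+t)$, $a\in\mathbb Z$.*

*Then $\rho\le\lambda_{\max}(M)/t$. In particular, [BC] characterizes global optimality if $t\sigma>\lambda_{\max}(M)$.*

*Proof.* Give weight $t^{-q}$ to each translate in (i), and weight $1/t$ to each $a$ in (ii), adding weights when blocks coincide. The blocks containing both ends of an edge have total weight at least $1-1/t$. Hence $0\le M^\theta\le M/t$ entrywise, and so $\lambda_{\max}(M^\theta)\le\lambda_{\max}(M)/t$. □

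We next determine when small blocks are enough. Let $\rho_k$ be the threshold for the family of all nonempty sets of at most $k$ indices. Let $L>0$ bound the row sums of $M$. Write $M(A,B)=\sum_{i\in A,\,j\in B}M_{ij}$, and define the expansion constant
$$\eta_k=\max_{\emptyset\ne U\subseteq V}\ \ \min_{B\subseteq U,\ 1\le|B|\le k}\frac{M(B,U\setminus B)}{|B|}.$$

**Theorem 2.2.** *We have $\eta_k\le\rho_k$. If $\eta_k=0$, then $\rho_k=0$. If $0<\eta_k<L$, then*
$$\rho_k\le\frac{6L}{\ln(L/\eta_k)}.$$

*Proof.* Let $U$ attain the maximum, and let $w$ be its indicator vector. For each $\theta$,
$$w^TM^\theta w=\sum_B\theta_BM(B\cap U,U\setminus B)\ge\eta_k\sum_B\theta_B|B\cap U|=\eta_k\|w\|^2.$$
This proves the lower bound.

For the upper bound, fix a unit vector $w\ge0$ and $\tau>0$. We construct an ordinary partition $\theta$. For such a partition, $w^TM^\theta w$ is the sum of $M_{ij}w_iw_j$ over ordered pairs in different parts.

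Indices with $w_i=0$ become singletons. Group the others into classes by the value of $\lfloor\omega+(\ln w_i)/\tau\rfloor$, where $\omega$ is uniform on $[0,1]$. Two indices are separated with probability at most $|\ln(w_i/w_j)|/\tau$. Since $|s|\le\cosh s$,
$$w_iw_j|\ln(w_i/w_j)|\le\tfrac12(w_i^2+w_j^2).$$
So, for some $\omega$, pairs in different classes contribute at most $L/\tau$.

Within a class $U$, repeatedly remove a set $B$ of at most $k$ indices whose total $M$-weight to the remaining indices is at most $\eta_k|B|$. The pairs separated in this way contribute at most
$$2\eta_k|U|\max_{i\in U}w_i^2\le2\eta_ke^{2\tau}\|w_U\|^2.$$
By (3), $\rho_k\le L/\tau+2\eta_ke^{2\tau}$. If $\eta_k=0$, let $\tau\to\infty$. Otherwise take $\tau=\frac14\ln(L/\eta_k)$ and use $\ln s\le\sqrt s$. □

**Corollary 2.2** (Block Size Independent of the Dimension). *Let $\mathcal M$ be a family of matrices $M$ as above, of arbitrary orders, with row sums at most $L$. The following are equivalent.*

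*(i) For each $\sigma_0>0$ there is $k$ such that [BC], with all blocks of size at most $k$, characterizes global optimality in every problem with $\sigma\ge\sigma_0$ whose mixed derivatives are bounded by some $M\in\mathcal M$.*

*(ii) $\sup_{M\in\mathcal M}\eta_k\to0$ as $k\to\infty$.*

*Both hold if the graphs of the matrices are planar.*

*Proof.* Under (ii), Theorem 2.2 gives $\sup_{\mathcal M}\rho_k\to0$, and Theorem 2.1(c) gives (i).

Suppose (ii) fails. As $\eta_k$ is nonincreasing in $k$, there is $\sigma_0>0$ such that for every $k$ some $M\in\mathcal M$ has $\rho_k\ge\eta_k>\sigma_0$. Theorem 2.1(d) then refutes (i).

Finally, there is an absolute constant $C$ such that a planar graph on $U$ splits into components of size at most $k$ after deleting at most $C|U|/\sqrt k$ vertices [17]. Treat the deleted vertices as singleton parts. Then $\sum_BM(B,U\setminus B)\le2CL|U|/\sqrt k$, and averaging over the parts gives $\eta_k\le2CL/\sqrt k$. □

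## 3. BLOCK UNDERESTIMATORS AND SUFFICIENT CONDITIONS

To conclude optimality from Theorem 2.1(c), one needs a lower bound on $\sigma$. The condition of this section needs no such bound.

**Definition** (Minimizing Underestimators, after [14]). A function $\ell$ is a *minimizing underestimator* of $f$ at $\bar x$ if $f(x)-f(\bar x)\ge\ell(x)-\ell(\bar x)\ge0$ on $D$. We do not require $\ell$ to be quadratic or separable.

**Theorem 3.1.** *For $(MP)$, let $\bar x\in D$. Let $\phi$ be $C^2$ near $\tilde D$ and convex on $\tilde D$, and put $\ell(x)=f(x)-\phi(x)+\nabla\phi(\bar x)^Tx$. Let $M$ bound the mixed derivatives of $\ell$ as in (1). Suppose that a diagonal matrix $Q$ and a fractional partition $\theta$ satisfy $Q-M^\theta\succeq0$ and*
$$[SC]\qquad\ell(y)-\ell(\bar x)\ge\tfrac12(y-\bar x)^TQ(y-\bar x),\qquad y\in D_S(\bar x),\ S\in\mathcal S.$$
*Then $\ell$ is a minimizing underestimator at $\bar x$, and $\bar x$ is a global minimizer.*

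*Proof.* The function $f-\ell$ is convex on $\tilde D$ and has zero gradient at $\bar x$. Hence $f(x)-f(\bar x)\ge\ell(x)-\ell(\bar x)$. Since $Q$ is diagonal, (6) applied to $\ell$ gives, for $d=x-\bar x$,
$$\ell(x)-\ell(\bar x)\ge\tfrac12\sum_B\theta_Bd_B^TQd_B-\tfrac12|d|^TM^\theta|d|=\tfrac12|d|^T(Q-M^\theta)|d|\ge0.\tag{7}$$
□

**Remark 3.1.** Put $\nu_i=-2\tilde\chi_i\partial_if(\bar x)/(v_i-u_i)$. The hypotheses of [14, Theorem 3.1] say that $\nu_i\ge0$ on $I$ and that $\phi(x)=f(x)+\frac12\sum_i\nu_i(x_i-\bar x_i)^2$ is convex on $\tilde D$. For this $\phi$, the function $\ell$ is separable and
$$\ell(x)-\ell(\bar x)=\tfrac12\sum_i\nu_i|d_i|(v_i-u_i-|d_i|)\ge0\quad\text{on }D.$$
That theorem is therefore contained in the case $M=Q=0$.

**Example 3.1.** Take a graph of maximum degree at most four on $s$ vertices. Attach to each vertex $j$ the variables $x_j\in[0,1]$ and $y_j\in\{0,1\}$. Let
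$$f=\sum_j\varphi(x_j,y_j)+\sum_{\text{edges }jl}b_{jl}(x_j-x_l)^2,\qquad\varphi(x,y)=x+y-3x^2y,\qquad|b_{jl}|\le\tfrac1{32}.$$
The gradient of $\varphi$ is $(1,1)$ at $(0,0)$ and $(-5,-2)$ at $(1,1)$. The coupling changes each first derivative and each diagonal second derivative by at most $1/4$. Hence all $2^s$ points with $x=y\in\{0,1\}^s$ satisfy [NC], for any admissible $c_i$.

The sufficient condition of [14] fails at the all-ones point. Its matrix there has the indefinite principal submatrix
$$\begin{pmatrix}4+2\sum_lb_{jl}&-6\\-6&4\end{pmatrix}.$$

Now use the pairs $(x_j,y_j)$ as blocks, each with weight one. Then $\rho\le\lambda_{\max}(M^\theta)\le1/4$. From $\varphi(x,1)+1=(1-x)(2+3x)$ and $\varphi(x,0)+1=1+x$ we get
$$\varphi(x,y)-\varphi(1,1)\ge\tfrac12\big((1-x)^2+(1-y)^2\big).$$
So [SC] holds at the all-ones point with $\phi=0$ and $Q=\frac34\mathrm{Id}$, and this point is a global minimizer. By (7) it is the only one, and $\sigma\ge1/2>\rho$. Thus [BC] rejects every other point, for every $s$.

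**Corollary 3.1** (Finite-Size Criterion). *Assume (1). Let $\mu$ and $\mu_{\mathcal S}$ be the infima of $2(f(y)-f(\bar x))/\|y-\bar x\|^2$ over $y\neq\bar x$ in $D$ and in $\bigcup_SD_S(\bar x)$, respectively. Then*
$$\mu_{\mathcal S}-\rho\le\mu\le\mu_{\mathcal S}.$$
*Hence the test $\mu_{\mathcal S}\ge\rho$ is sufficient for global optimality, and it succeeds whenever $\mu\ge\rho$. For given $M$ and $\mathcal S$, no $\rho'\in[0,\rho)$ can replace $\rho$ in this test.*

*Proof.* The right inequality is immediate, and the left follows from (6). For the last claim, add $\frac{\rho'}2\|x\|^2$ to the function of Theorem 2.1(d). Then $\mu_{\mathcal S}\ge\rho'$ at $0$, although the value at $w$ is negative. □

This is analogous to Knabe's criterion [16], which bounds a spectral gap using the gaps of finite subsystems.

## 4. THE COST OF VERIFYING THE CONDITIONS

Suppose now that $f$ is given as a sum of $C^2$ *elements*, each depending on a few variables. The *element graph* joins variables that share an element. An evaluation returns the value and derivatives of one element at one point. Evaluations and arithmetic operations have unit cost.

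We use the following standard fact [4,7]. If the element graph has treewidth less than a fixed $p$, a sum of $E$ elements in $n$ variables can be minimized over a product of sets of size at most $\gamma$ in $O((n+E)\gamma^p)$ operations. For the sets $G_i^j$ we may take
$$\gamma=(2m+1)(2\log_2N+1)+2.\tag{8}$$

**Theorem 4.1.** *Let $f$ have one element for each vertex and each edge of a graph $G$ on $V$. Assume (1), with $M$ supported on $G$ and row sums at most $L$. Suppose that bounds $\sigma\ge\sigma_0>0$ and $\Delta\ge\Delta_0>0$ are known, and put $\Lambda=\log(2+n\sigma_0R^2/\Delta_0)$. Then global optimality of $\bar x\in D$ can be decided*

*(i) in $O(n\Lambda)$ operations, if $G$ is given as a subgraph of $\mathbb Z^q$ or is planar with degrees at most $q$;*

*(ii) in $O(n)$ operations, without using $\Delta_0$, if in addition to (i) $f$ is quadratic;*

*(iii) in $O(n(\log2n)^C\Lambda)$ operations, if $G$ is planar.*

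*The constants, including $C$, depend only on $q$, $L/\sigma_0$ and $c/\sigma_0$.*

*Proof.* Take $\varepsilon=\sigma_0/4$ and $\delta=\Delta_0/3$. Both parts of Theorem 2.1(c) apply once $\rho\le\sigma_0/4$. Also $K+1=O(\Lambda)$.

(i) On a lattice, use Corollary 2.1 with $t=\lceil4L/\sigma_0\rceil$. In the planar case, the proof of Corollary 2.2 gives $k$, depending only on $L/\sigma_0$, with $\rho_k\le\sigma_0/4$. Splitting pieces into connected components leaves $M^\theta$ unchanged, so the connected sets of size at most $k$ suffice as blocks.

In either case there are $O(n)$ blocks of bounded size. Each $T_S^j$ has bounded size, and each comparison involves a bounded number of elements.

(ii) Here [BC] can be checked exactly. Choose a minimizer on $D_S(\bar x)$ with the fewest coordinates in $S$ strictly between their bounds. The Hessian restricted to these coordinates is nonsingular, since otherwise a move along a null vector would reach another bound without changing $f$. It thus suffices to solve at most $3^{|S|}$ linear systems for each block.

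(iii) Use Corollary 2.1(ii) on $G$, with the same $t$. A planar graph of radius at most $t$ has treewidth at most $3t+1$ [20]. Contracting the earlier distance layers in each component, and deleting the later ones, shows that every block obeys this bound. Each variable lies in at most $t$ blocks, and each element meets at most $2t$. The total cost is therefore $O(n\gamma^{3t+2}\Lambda)$, with $\gamma=O(\log2n)$ by (8). □

These constants grow rapidly with $L/\sigma_0$. For fixed treewidth we can do much better by taking $\mathcal S=\{V\}$. Then $\rho=0$, and the only derivative bounds used are the $c_i$ of [14].

Let $\mathcal P(n,p,\varepsilon,\delta)$ be the class of problems with $u_i=-1$, $v_i=1$ and $c_i=1$ that have at most $2n$ elements, treewidth less than $p$, $\sigma\ge2\varepsilon$ and $\Delta>2\delta$.

**Theorem 4.2.** *Fix $p\ge2$. Let $n$ be sufficiently large and $\varepsilon>0$ sufficiently small, in terms of $p$, and let $0<\delta\le(\varepsilon/n)^4$. Put*
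$$H=n\,\varepsilon^{-p/2}(\log n)^{p-1}\log(1/\delta).$$
*On $\mathcal P(n,p,\varepsilon,\delta)$, condition [FC] with $\mathcal S=\{V\}$ characterizes global optimality and can be checked in $O(H)$ operations. Every deterministic procedure that decides global optimality on this class from element evaluations needs $\Omega(H)$ of them in the worst case. The constants depend only on $p$.*

*Proof.* The characterization is Theorem 2.1(c). With $c=1$ we have $\gamma=O(\varepsilon^{-1/2}\log n)$ and $K+1=O(\log(1/\delta)/\log n)$. The cost is $O(n\gamma^p(K+1))=O(H)$. We prove the lower bound in three steps, with $J=\emptyset$.

*Step 1: an instance and a family of boxes.* Let $b=\lfloor(n/p)^{1/(p-1)}\rfloor$. Identify some of the variables with the nodes of a complete $b$-ary tree with levels $1,\dots,p$, the root being at level $1$. The tree has at most $n$ nodes and $b^{p-1}=\Omega(n)$ leaves.

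The instance $f_0$ has the $n$ elements $2\varepsilon x_i^2$. For each leaf it also has an identically zero element in the $p$ variables on the path from the root, listed by level. The paths from the root to the nodes form a tree decomposition of width $p-1$. As $Z=\emptyset$, the instance belongs to the class. A correct procedure accepts $\bar x=0$. We count its evaluations on this run.

A *pattern* consists of an integer power $s$ of two and numbers $\alpha_1,\dots,\alpha_{p-1}\in\{1,4,16,\dots\}$ such that
$$3\sqrt\delta/\varepsilon\le s\le1/(2\sqrt n),\qquad\alpha_t\le b/(2p).$$
The ratio of the two bounds on $s$ is at least $\sqrt n\,\delta^{-1/4}/6$. So there are $\Omega((\log n)^{p-1}\log(1/\delta))$ patterns.

Put $n_t=\alpha_t\cdots\alpha_{p-1}$, $n_p=1$ and $r_t=s\sqrt{n_t}\le1/2$. The $r_t$ are powers of two and determine the pattern. The boxes $\prod_t(r_t,2r_t)$ of different patterns are therefore disjoint.

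Divide each box into $k^p$ equal open cells, where $k=\lfloor(C_p\varepsilon)^{-1/2}\rfloor\ge1$. The constant $C_p\ge4$ depends only on $p$ and is specified in Step 3. It suffices to show that each box receives at least $\frac12b^{p-1}k^p$ evaluations of leaf elements. Suppose that some box receives fewer, and fix its pattern.

*Step 2: an unexamined subtree.* Label each node $i$ independently and uniformly by
$$\zeta_i\in\{1+(a-\tfrac12)/k:\ 1\le a\le k\}.$$
The labels on the path $i_1,\dots,i_p$ to a leaf select the cell with centre $(r_t\zeta_{i_t})_t$. Call the leaf *free* if its element was not evaluated in that cell. A given evaluation in the box lies in the selected cell of its leaf with probability at most $k^{-p}$. Hence we can fix labels for which more than half of the leaves are free.

Call a leaf *good* if it is free, and an inner node good if it has at least $b/(2p)$ good children. By induction on the height $j$, the proportion of free leaves below a node that is not good is at most $j/(2p)$. So the root is good.

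We may therefore select a subtree $U$ containing the root, in which each node of level $t<p$ has exactly $\alpha_t$ children and all leaves are free. Each of its nodes of level $t$ lies on exactly $n_t$ of its root-to-leaf paths.

*Step 3: a second instance with the same answers.* Fix a smooth $\psi:\mathbb R^p\to[0,1]$ with compact support in $(-\frac12,\frac12)^p$ that equals $1$ on $[-\frac14,\frac14]^p$. For a leaf $e$ of $U$ with path $i_1,\dots,i_p$, put
$$\xi^e=(x_{i_t}/r_t)_t,\qquad\zeta^e=(\zeta_{i_t})_t,\qquad\psi_e=\psi(k(\xi^e-\zeta^e)).$$
Obtain $f_1$ from $f_0$ by replacing the zero element of each such leaf with
$$2\varepsilon s^2\psi_e\big(\|\xi^e-\zeta^e\|^2-\|\xi^e\|^2-4p\big).$$
This element is supported inside its unexamined cell. The procedure thus receives the same answers for $f_1$ as for $f_0$, and accepts $0$.

On the support of this element, $\xi^e,\zeta^e\in(1,2)^p$. So its second derivative in a variable of level $t$ is $O(\varepsilon k^2s^2/r_t^2)=O(\varepsilon k^2/n_t)$, with a constant depending only on $p$ and $\psi$. That variable occurs in $n_t$ new elements. Hence $\partial_{ii}f_1\le C_p\varepsilon k^2$ for a constant $C_p\ge4$ independent of $k$. By the choice of $k$, $\partial_{ii}f_1\le1$.

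Let $x_i^*=r_t\zeta_i$ for $i\in U$ of level $t$, and $x_i^*=0$ otherwise. Then $x^*\in D$. Since $r_t^2=s^2n_t$,
$$s^2\sum_e\|\xi^e\|^2=\|x_U\|^2,\qquad s^2\sum_e\|\xi^e-\zeta^e\|^2=\|x_U-x^*\|^2.$$
It follows that
$$f_1(x)-f_1(x^*)=2\varepsilon\|x_{V\setminus U}\|^2+2\varepsilon s^2\sum_e\Big[(1-\psi_e)(\|\xi^e\|^2+4p)+\psi_e\|\xi^e-\zeta^e\|^2\Big].$$
As $\|\zeta^e\|^2\le4p$, each bracket is at least $\frac12\|\xi^e-\zeta^e\|^2$. So $f_1(x)-f_1(x^*)\ge\varepsilon\|x-x^*\|^2$. Thus $x^*\ne0$ is the only global minimizer, and $\sigma\ge2\varepsilon$.

Finally, suppose that $x\in D$ satisfies $f_1(x)-f_1(x^*)<\varepsilon s^2/(16k^2)$. Then $\|\xi^e-\zeta^e\|<1/(4k)$ for every $e$, so $f_1=f_1(x^*)+2\varepsilon\|\cdot-x^*\|^2$ near $x$. If $x$ satisfies [NC], then $\nabla f_1(x)^T(x^*-x)\ge0$, which forces $x=x^*$. Consequently
$$\Delta\ge\frac{\varepsilon s^2}{16k^2}\ge\frac{\varepsilon^2s^2}4>2\delta.$$
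So $f_1$ belongs to the class, and the procedure accepts a point that is not a global minimizer. This contradiction completes the proof. □

## REFERENCES

[1] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis and C. Dan, Bilu–Linial stability, certified algorithms and the independent set problem, in *Proc. ESA* (2019).

[2] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41** (1994) 153–180.

[3] A. Beck and M. Teboulle, Global optimality conditions for quadratic optimization problems with binary constraints. *SIAM J. Optim.* **11** (2000) 179–188.

[4] U. Bertelè and F. Brioschi, *Nonserial dynamic programming*. Academic Press (1972).

[5] D. Bienstock and G. Muñoz, LP formulations for polynomial optimization problems. *SIAM J. Optim.* **28** (2018) 1121–1150.

[6] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*. Springer (1998).

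[7] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* **25** (1996) 1305–1317.

[8] Y. Chen, Y. Sun and W. Yin, Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. arXiv:1711.08172 (2017).

[9] A. Del Pia and A. Khajavirad, Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026).

[10] N. Dym, Quasi branch and bound for smooth global optimization. arXiv:2005.13728 (2020).

[11] G. Elek, Uniform local amenability implies Property A. *Proc. Amer. Math. Soc.* **149** (2021) 2573–2577.

[12] M.M.F. Hasan, An edge-concave underestimator for the global optimization of twice-differentiable nonconvex problems. *J. Global Optim.* **71** (2018) 735–752.

[13] V. Jeyakumar, G. Li and S. Srisatkunarajah, Global optimality principles for polynomial optimization over box or bivalent constraints by separable polynomial approximations. *J. Global Optim.* **58** (2014) 31–50.

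[14] V. Jeyakumar, S. Srisatkunarajah and N.Q. Huy, Unified global optimality conditions for smooth minimization problems with mixed variables. *RAIRO Oper. Res.* **42** (2008) 361–370.

[15] K. Jung, P. Kohli and D. Shah, Local rules for global MAP: when do they work?, in *Adv. Neural Inf. Process. Syst.* **22** (2009).

[16] S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* **52** (1988) 627–638.

[17] R.J. Lipton and R.E. Tarjan, Applications of a planar separator theorem. *SIAM J. Comput.* **9** (1980) 615–627.

[18] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* **146** (2014) 97–121.

[19] J.P. Pearce and M. Tambe, Quality guarantees on k-optimal solutions for distributed constraint optimization problems, in *Proc. IJCAI* (2007).

[20] N. Robertson and P.D. Seymour, Graph minors. III. Planar tree-width. *J. Combin. Theory Ser. B* **36** (1984) 49–64.

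[21] M. Romero, M. Wrochna and S. Živný, Pliability and approximating Max-CSPs. *J. ACM* **70** (2023).

[22] H. Schichl and A. Neumaier, Transposition theorems and qualification-free optimality conditions. *SIAM J. Optim.* **17** (2006) 1035–1055.

[23] L.S. Shapley, Cores of convex games. *Int. J. Game Theory* **1** (1971) 11–26.

[24] Z.Y. Wu and F.S. Bai, Global optimality conditions for mixed nonconvex quadratic programs. *Optimization* **58** (2009) 39–47.
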